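# SHARP LOWER BOUNDS FOR SEQUENTIAL ESTIMATES OF AN EXPONENT OF REGULAR VARIATION

Claude

*Autonomous unpublished manuscript*

Suppose $F(x)=Cx^\alpha[1+Dx^\beta+o(x^\beta)]$ at the origin, with $D\ne0$, and put $\rho=\beta/\alpha$. Hall and Welsh (1985) showed that the best number $r_0$ of order statistics for Hill's estimator can be estimated without asymptotic loss, whereas a goodness-of-fit test reacts too late. We determine how far an arbitrary procedure must go if it reads the order statistics in increasing order. To estimate $\alpha$ at the optimal rate in probability, it must overshoot $r_0$ by the asymptotic factor $\{(8+4/\rho)\log\log n\}^{1/(2\rho+1)}$. This holds at every fixed $F$ whose density has the corresponding expansion with a power remainder, for almost all $(\alpha,C,\beta)$ and for $n$ outside a set of logarithmic density zero. If the optimal rate is required in truncated mean square for all $\rho$, the factor becomes $(4\rho^{-1}\log n)^{1/(2\rho+1)}$, for such $F$ with $(\alpha,C)$ outside a meagre set. Explicit rules attain both factors throughout the model, and estimate $\alpha$ as well, asymptotically, as if $r_0$ were known. For densities as above we also obtain sharp second-order bounds on the law of the stopping time, assuming in the mean square case a known upper limit for $\rho$.

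*Key words and phrases.* Adaptive estimator, Hill's estimator, life test, lower bound, regular variation, stopping rule.

**1. Introduction.** This paper concerns the number of extreme values which must be inspected before the exponent of a regularly varying tail can be estimated efficiently. We work in the model of Hall (1982) and Hall and Welsh (1985), where $F$ is a distribution on $(0,\infty)$ and

$$F(x)=Cx^\alpha[1+Dx^\beta+o(x^\beta)] \tag{1.1}$$

as $x\downarrow0$, with $\alpha,C,\beta>0$ and $D\neq0$. Let $X_{n1}\le\dots\le X_{nn}$ be an ordered sample and put $Y_i=i\log(X_{n,i+1}/X_{ni})$. Hill's (1975) estimator is $\hat\alpha_r=(r^{-1}\sum_{i\le r}Y_i)^{-1}$. Write

$$\rho=\beta/\alpha,\qquad \kappa=2\rho/(2\rho+1),\qquad B=DC^{-\rho},\qquad \ell=\log\log n .$$

Asymptotic mean square error is least at $r_0=\{(1+\rho)^2/(2B^2\rho^3)\}^{1/(2\rho+1)}n^\kappa$. By Theorem 4.1 of Hall and Welsh (1985), if (1.1) holds and $\hat r/r_0\to1$ in probability, then

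$$r_0^{1/2}(\hat\alpha_{\hat r}-\alpha)\to N\{\alpha\,\mathrm{sgn}(B)(2\rho)^{-1/2},\ \alpha^2\} \tag{1.2}$$

in distribution. Given a range for $\rho$, they constructed such an $\hat r$. It uses a number of order statistics which exceeds $r_0$ by a power of $n$. They also examined Hill's suggestion of increasing $r$ until $Y_1,\dots,Y_r$ fail a test of exponentiality. In an example with $r_0\asymp n^{2/3}$, a standard test detects nothing while $r=o(n^{4/5})$.

It is natural to ask whether a better test could stop near $r_0$, and whether a better adaptive estimator could inspect fewer values. The questions have a concrete meaning in a life test, where the $X_{ni}$ are failure times and arrive in order. We call $(T,\tilde\alpha)$ a *sequential procedure* if, for each $n$, $T\in\{1,\dots,n-1\}$ is a stopping time for the fields $\mathscr F_r=\sigma(X_{n1},\dots,X_{n,r+1})$ and $\tilde\alpha$ is $\mathscr F_T$-measurable. Independent randomization is allowed.

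The answers are best expressed on the scale

$$I(r)=\frac{\rho}{8\rho+4}\Big(\frac r{r_0}\Big)^{2\rho+1}=\tfrac12\sigma^2B^2r\Big(\frac rn\Big)^{2\rho},\qquad \sigma=\frac{\rho^2}{(1+\rho)(2\rho+1)^{1/2}}, \tag{1.3}$$

whose inverse is $r(t)=r_0\{(8+4/\rho)t\}^{1/(2\rho+1)}$. We call $F$ *regular* if near the origin it has a density

$$C\alpha x^{\alpha-1}[1+D(1+\rho)x^\beta+O(x^{\beta+\delta})]$$

for some $\delta>0$. Weibull distributions are examples.

Section 2 gives lower bounds for regular $F$. Apart from exceptional parameters and sample sizes specified there, a procedure with the optimal rate in probability has $I(T)$ asymptotically no smaller in distribution than $N(\ell,2\ell)$. For the optimal rate in truncated mean square, a multiple of $\log n$ replaces $\ell$. Section 3 constructs rules which attain these bounds and satisfy (1.2). Section 4 finds the exact loss incurred by reporting $\hat\alpha_T$ itself, as in Hill's proposal.

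The closest earlier work is that of Drees and Kaufmann (1998). They stop when the normalized fluctuations of the Hill plot first exceed a threshold of larger order than $\ell^{1/2}$, and then scale the stopping time down to estimate $r_0$. Their procedure has $I(T)/\ell\to\infty$. Boucheron and Thomas (2015) use a threshold of order $\ell^{1/2}$ and obtain the error rate $(\ell/n)^{\rho/(2\rho+1)}$. They also note that this particular rule fails with small thresholds. Grama and Spokoiny (2008) use successive tests and lose a power of $\log n$. See Belzile and Davison (2026) for a survey. We know of no previous lower bound for the stopping time of a general procedure.

Carpentier and Kim (2015) proved that $(\ell/n)^{\rho/(2\rho+1)}$ is the adaptive minimax rate over larger classes. Their unfavourable distributions change with $n$, and (1.2) shows that no such bound holds at a fixed $F$ satisfying (1.1). Our bounds hold at fixed $F$, and arise from the order in which the data are read.

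Several ideas in the proofs have precedents. Farrell (1964) gave an iterated logarithm bound for sequential tests, and Blanchard, Hoffmann and Reiß (2018) gave lower bounds for early stopping in inverse problems. We average over parameters as in Bahadur (1964), use the normal approximation to a log likelihood ratio as in Strassen (1962), and use a constrained risk argument like those of Lepski (1990) and Brown and Low (1996).

Here is an informal explanation of the main bound. The first $r$ order statistics carry Kullback–Leibler information about $I(r)$ against the nearest pure power law, and $I(r_0)<1/8$. Under a pure power law, a rule has one unit of stopping probability to share among roughly $\log n$ orders of magnitude of $r$. Most of them receive $O(1/\log n)$. Passing to $F$ multiplies this probability by about $e^{I(r)}$ at most. Thus, for most $\rho$, stopping at or a little beyond $r_0$ remains unlikely until $I(r)$ reaches $\log\log n$.

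Throughout, $K$ and $c$ denote positive constants not depending on $n$, inequalities are asserted for large $n$, and $\Phi$ is the standard normal distribution function. We put $n_1=\exp\{(\log n)^{1/2}\}$, and let $\mathscr G(\nu)$ be the set of integer parts $[e^{j/\nu}]$, $j\ge1$, which lie in $[n_1,n/n_1]$. We use only $\nu=\ell$ and $\nu=\log n$. This grid has at most $\nu\log n$ points, and neighbouring points have ratio $1+O(1/\nu)$.

**2. Lower bounds.** Our first theorem makes no assumption about the procedure. A set $\mathscr N$ of integers has logarithmic density zero if $\sum_{j\in\mathscr N,\,j\le n}j^{-1}=o(\log n)$.

THEOREM 2.1. *Let $(T,\tilde\alpha)$ be a sequential procedure. For Lebesgue almost all $(\alpha,C,\beta)$ there is a set $\mathscr N$ of logarithmic density zero with the following property. For every regular $F$ with these values of $\alpha,C,\beta$, and every real $z$,*

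$$\limsup_{n\to\infty,\ n\notin\mathscr N}P_F\big[\{I(T)\le\ell+z(2\ell)^{1/2}\}\cap E\big]\le\Phi(z), \tag{2.1}$$

*where $E=\{T\ge r_0(\log n)^{-2}\}\cup\{|\tilde\alpha-\alpha|\le\ell r_0^{-1/2}\}$.*

Let $z\to-\infty$. Under the conditions of the theorem, $T$ avoids the interval from $r_0(\log n)^{-2}$ to $(1-\delta)r(\ell)$ with probability tending to one, for each $\delta>0$. Hence no choice of test statistics or significance levels can make Hill's method estimate $r_0$ consistently, even if $\rho$ is known to lie in a short interval. If $\tilde\alpha-\alpha=O_p(r_0^{-1/2})$ then $P_F(E)\to1$, and so $T\ge\{1-o_p(1)\}r(\ell)$ for $n\notin\mathscr N$.

Neither kind of exception can be removed. The rule $T=[n^{1/2}]$ has bounded $I(T)$ when $\rho=\frac12$. The rule $T=\min\{n-1,[n^{(1+\sin\ell)/2}]\}$ has $T/r_0\to1$ along some subsequence, for every $F$ satisfying (1.1).

To treat mean square error, write $\theta=(\alpha,\log C)$. Let $G^*$ be an absolutely continuous distribution on $(0,\infty)$ whose density is $1+O(v^{\rho^*})$ as $v\downarrow0$, where $\rho^*>0$. Let $P^*_\theta$ and $E^*_\theta$ refer to sampling from $G^*(Cx^\alpha)$.

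THEOREM 2.2. *Let $k>0$, and suppose that for each $\theta$ a sequential procedure satisfies*

$$M_n(\theta)\equiv E^*_\theta\min\{1,(\tilde\alpha-\alpha)^2\}=O(n^{-k}). \tag{2.2}$$

*Then the set $\Theta_0$ of points having a neighbourhood on which (2.2) holds uniformly is open and dense. For every regular $F$ with $\theta\in\Theta_0$, $\rho<\rho^*$ and $\kappa<k$, and every real $z$,*

$$\limsup_{n\to\infty}P_F\{I(T)\le L+z(2L)^{1/2}\}\le\Phi(z),\qquad L=(k-\kappa)\log n .$$

If the truncated mean square error is $O(1/r_0)$ for every $F$ satisfying (1.1) with $\rho\le\rho^*$, the theorem applies with $k=2\rho^*/(2\rho^*+1)$. If this is so for all $\rho$, we may let $\rho^*\to\infty$ through the integers. For regular $F$ with $\theta$ outside a meagre set, we obtain

$$T\ge\{1-o_p(1)\}(4\rho^{-1}\log n)^{1/(2\rho+1)}r_0 . \tag{2.3}$$

Taking $G^*$ exponential gives another consequence. If $I(T)=o_p(\log n)$ for all regular $F$, then there is no $k>0$ for which the mean square error is $O(n^{-k})$ at every Weibull distribution.

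Both proofs use the same change of measure. For $m>0$ and $h=(h_1,h_2)$, put $a=1+h_1m^{-1/2}$ and

$$\theta(m,h)=a\theta+\big(0,\ (1-a)\log(m/n)+h_2m^{-1/2}\big).$$

LEMMA 2.1. *Let $F$ be regular with $\rho<\rho^*$, and let $m=m(n)$ satisfy $(\log n)^{-2}\le m/r_0\le(\log n)^2$. Put*

$$\varepsilon=B(m/n)^\rho,\qquad h^*=m^{1/2}\varepsilon\,\big(\rho/(1+\rho),\,1\big),\qquad S=h^*+[0,1]^2 .$$

*There are an event $A$ with $P_F(A)\to1$, and variables $\Lambda_h$, $h\in S$, such that*

$$E_F[W;\ T\le m-m^{3/4},\ A,\ \Lambda_h\le y]\le e^yE^*_{\theta(m,h)}W \tag{2.4}$$

*for all real $y$ and all $\mathscr F_T$-measurable $W\ge0$. Under $F$,*

$$\Lambda_h=I(m)+\{2I(m)\}^{1/2}N_n+\zeta_h, \tag{2.5}$$

*where $N_n$ does not depend on $h$, $N_n\to N(0,1)$ in distribution, and $\sup_{h\in S}E_F\zeta_h^2=O(1)$.*

PROOF. Let $u=m/n$ and $V_i=CX_i^\alpha$, where $X_1,\dots,X_n$ is the unordered sample. Under $F$, $V_i$ has a distribution function $G$ with density $g(v)=1+B(1+\rho)v^\rho+O(v^{\rho+c})$ near zero. Under $P^*_{\theta(m,h)}$ it has distribution function

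$$G_h(v)=G^*\{u\exp(h_2m^{-1/2})(v/u)^a\},$$

with density $g_h$, say. Define $\lambda_h(v)=\log\{g(v)/g_h(v)\}$ for $v<u$, and $\lambda_h(v)=\log[\{1-G(u)\}/\{1-G_h(u)\}]$ for $v\ge u$. Then $\Lambda_h=\sum_i\lambda_h(V_i)$ is the log likelihood ratio of the censored sample $\min(V_i,u)$, $1\le i\le n$.

Let $A$ be the event that at least $m-m^{3/4}+1$ of the $V_i$ are less than $u$. Their number is binomial with mean $m+O\{m^{1/2}(\log n)^K\}$, so $P_F(A)\to1$. On $A$, the first $r+1$ order statistics are uncensored for every $r\le m-m^{3/4}$. Therefore $W$ times the indicator of $A\cap\{T\le m-m^{3/4}\}$ is a function of the censored sample and the randomization. This proves (2.4).

Next, $u^\rho$ and $m^{-1/2}$ agree up to powers of $\log n$, and both $u$ and $1/m$ are $O(n^{-c})$. Hence, uniformly in $0<s<1$ and $h\in S$,

$$\log g(us)=\varepsilon(1+\rho)s^\rho+O(m^{-1/2}n^{-c}),$$

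$$\log g_h(us)=m^{-1/2}\{h_2+h_1(1+\log s)\}+O(m^{-1/2}n^{-c}).$$

Writing $h=h^*+(d_1,d_2)$, we obtain

$$\lambda_h(us)=\varepsilon\psi(s)-m^{-1/2}\{d_2+d_1(1+\log s)\}+O(m^{-1/2}n^{-c}), \tag{2.6}$$

where

$$\psi(s)=(1+\rho)s^\rho-1-\rho(1+\rho)^{-1}(1+\log s).$$

Similarly $G(u)-G_h(u)=O(um^{-1/2})$, so $\lambda_h(v)=O(um^{-1/2})$ for $v\ge u$.

On $(0,1)$ the function $\psi$ is orthogonal to $1$ and $\log s$, and

$$\int_0^1\psi^2=\frac{\rho^2}{2\rho+1}-\frac{\rho^2}{(1+\rho)^2}=\sigma^2 .$$

Thus (2.6) gives, uniformly in $h$,

$$nE_F\lambda_h^2=m\varepsilon^2\sigma^2+O(1)=2I(m)+O(1),\qquad nE_F(|\lambda_h|^3e^{|\lambda_h|})\to0 .$$

Since $E_Fe^{-\lambda_h}=1$, it follows that

$$E_F\Lambda_h=nE_F(\lambda_h+e^{-\lambda_h}-1)=I(m)+O(1).$$

By (2.6) again, $\Lambda_h$ differs from $\varepsilon\sum_i\psi(V_i/u)\mathbf 1(V_i<u)$ by a variable of bounded variance. The last sum has variance $\{2+o(1)\}I(m)$ and Lyapunov ratio $O(m^{-1/2})$, whence (2.5). ∎

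We shall use (2.5) as follows. Suppose $L\to\infty$, $I(m)=L+z(2L)^{1/2}+O(1)$ and $y=L+o(L^{1/2})$. Then, uniformly in $h,h'\in S$,

$$P_F\{\max(\Lambda_h,\Lambda_{h'})>y\}\to\Phi(z). \tag{2.7}$$

PROOF OF THEOREM 2.1. Take $G^*$ uniform on $(0,1)$, so that $P^*_\theta$ is a pure power law and Lemma 2.1 applies for every $\rho$. For $m\in\mathscr G(\ell)$ put $m'=m(\log n)^{-2}$, and define

$$q_m(\theta)=\int_{[-\ell,\ell]^2}\Big[P^*_{\theta(m,h)}\{m(\log n)^{-3}\le T\le m\}+P^*_{\theta(m',h)}\{|\tilde\alpha-\alpha|\le\ell^2m^{-1/2}\}\Big]dh .$$

Here $\alpha$ is the first coordinate of $\theta$. We claim that for each compact $\Theta\subset(0,\infty)\times\mathbb R$,

$$\int_\Theta\sum_{m\in\mathscr G(\ell)}q_m(\theta)\,d\theta=O(\ell^4). \tag{2.8}$$

The maps $\theta\mapsto\theta(m,h)$ and $\theta\mapsto\theta(m',h)$ are affine. Since $m'\ge n_1(\log n)^{-2}$, their Jacobians tend to one and they move points of $\Theta$ by $o(1)$, uniformly in $m$ and $h$. For fixed $m$ and $h$ we may therefore take the image $\theta'$ as the variable of integration. This costs at most a factor 2 if we enlarge $\Theta$ to a fixed compact set $\Theta'$.

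Any value of $T$ lies in $[m(\log n)^{-3},m]$ for only $O(\ell^2)$ grid points $m$, and the square has area $4\ell^2$. So the first terms contribute $O(\ell^4)$.

In the second term the event becomes

$$|\tilde\alpha-\alpha'/(1+h_1m'^{-1/2})|\le\ell^2m^{-1/2},$$

and its probability is taken under $P^*_{\theta'}$, which no longer involves $h$. For given $\tilde\alpha$ and $\theta'\in\Theta'$, the values $h_1\in[-\ell,\ell]$ satisfying this inequality have measure $O\{\ell^2(m'/m)^{1/2}\}=O(\ell^2/\log n)$. Integrating over $h_2$ and summing over at most $\ell\log n$ grid points gives $O(\ell^4)$. This proves (2.8).

For $0<\kappa<1$, let $Q_n(\theta,\kappa)$ be the sum of $q_m(\theta)$ over the grid points with $|\log m-\kappa\log n|\le\ell$. By (2.8), the integral of $Q_n$ over $\Theta\times(0,1)$ is $O(\ell^5/\log n)$. So the part of this set where $Q_n>\ell^7/\log n$ has measure $O(\ell^{-2})$. Put

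$$\mathscr N=\{n:Q_n(\theta,\kappa)>\ell^7/\log n\}.$$

Since $\sum_n(\ell^2n\log n)^{-1}<\infty$, Fubini's theorem shows that $\sum_{n\in\mathscr N}(n\log n)^{-1}<\infty$ for almost all $(\theta,\kappa)$, equivalently for almost all $(\alpha,C,\beta)$. By Kronecker's lemma, $\mathscr N$ then has logarithmic density zero.

Fix such a point, a regular $F$ with these parameters, and $z$. Put $t=\ell+z(2\ell)^{1/2}$ and $y=\ell-8\log\ell$. Let $m$ be the least grid point with $m-m^{3/4}\ge r(t)$. Then $I(m)=t+O(1)$, $m/r_0\to\infty$ and $m\le\ell r_0$. The event in (2.1) is contained in the union of

$$E_1=\{r_0(\log n)^{-2}\le T\le r(t)\},\qquad E_2=\{T<r_0(\log n)^{-2},\ |\tilde\alpha-\alpha|\le\ell r_0^{-1/2}\}.$$

By (2.4) and (2.7), uniformly in $h\in S$,

$$P_F(E_1)\le\Phi(z)+o(1)+e^yP^*_{\theta(m,h)}\{m(\log n)^{-3}\le T\le m\}.$$

On $E_2$ we have $T\le m'-m'^{3/4}$. Apply Lemma 2.1 at $m'$, and call its square $S'$. Now $I(m')\to0$, so $\Lambda_h=O_p(1)$. Hence, uniformly in $h\in S'$,

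$$P_F(E_2)\le o(1)+e^yP^*_{\theta(m',h)}\{|\tilde\alpha-\alpha|\le\ell^2m^{-1/2}\}.$$

Both squares have unit area, and they lie in $[-\ell,\ell]^2$ because $h^*=O(\ell^{1/2})$. Integrating over them yields

$$P_F(E_1\cup E_2)\le\Phi(z)+o(1)+e^yQ_n(\theta,\kappa).$$

For $n\notin\mathscr N$ the last term is at most $1/\ell$. ∎

PROOF OF THEOREM 2.2. Under $P^*_\theta$ the logarithms of the observations come from a location–scale family with a density. So $P^*_\theta$ is continuous in total variation, and each $M_n$ is continuous. The closed sets $\{\theta:\sup_nn^kM_n(\theta)\le j\}$, $j\ge1$, cover the parameter space. The union of their interiors is $\Theta_0$, which is dense by Baire's theorem.

Given $F$ and $z$, define $m$ by $m-m^{3/4}=r\{L+z(2L)^{1/2}\}$, and put $y=L-2\ell$. Take $h=h^*$ and $h'=h^*+(1,0)$. The points $\theta(m,h)$ and $\theta(m,h')$ converge to $\theta$, and their first coordinates differ by $\alpha m^{-1/2}$. The truncated squared errors of $\tilde\alpha$ at these two points therefore sum to at least $\alpha^2/(4m)$. Use each in turn as $W$ in (2.4), and add. Since $\theta\in\Theta_0$,

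$$P_F\{T\le m-m^{3/4},\ A,\ \max(\Lambda_h,\Lambda_{h'})\le y\}\le Kme^yn^{-k}=Kmn^{-\kappa}(\log n)^{-2}.$$

This tends to zero because $m\le n^\kappa\log n$. The theorem follows from (2.7). ∎

**3. Adaptive stopping rules.** We now attain these bounds. Weighted sums of the $Y_i$ were used as a diagnostic by Guillou and Hall (2001), and the device of stopping late and scaling back is due to Drees and Kaufmann (1998). To reach the exact constants we need the most efficient weights, and these depend on $\rho$. No pilot estimate is required, because a given $r$ can be near $r_0$ only if $\rho$ is near

$$p_r=\frac{\log r}{2\log(n/r)} .$$

For $p>0$ let

$$w_p(s)=p^{-1}(2p+1)^{1/2}\{(1+p)s^p-1\},$$

so that $\int_0^1w_p=0$ and $\int_0^1w_p^2=1$. Let $w_{ri}$ be the average of $w_{p_r}$ over $((i-1)/r,\,i/r)$, and define

$$J_r=\hat\alpha_r\,r^{-1/2}\sum_{i=1}^rw_{ri}Y_i,$$

with $J_r=0$ if $Y_1=\dots=Y_r=0$. Let $T$ be the first $r\in\mathscr G(\nu)$ for which $J_r^2\ge2L_r$, or the last grid point if there is none. Put

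$$\hat r=\Big\lceil T\{(8+4/p_T)L_T\}^{-1/(2p_T+1)}\Big\rceil .$$

Since $\hat r\le T$, the pair $(T,\hat\alpha_{\hat r})$ is a sequential procedure. We consider two calibrations.

*Rule A:* $\nu=\ell$ and $L_r=\ell+2\log\ell$.

*Rule B, with parameter $0<k\le1$:* $\nu=\log n$ and $L_r=\max\{0,\log(n^k/r)\}+\ell^2$.

THEOREM 3.1. *If (1.1) holds, Rule A satisfies $\hat r/r_0\to1$ and $I(T)/\ell\to1$ in probability. In particular, (1.2) holds. If $F$ is regular, then $\{I(T)-\ell\}/(2\ell)^{1/2}\to N(0,1)$ in distribution.*

THEOREM 3.2. *If (1.1) holds with $\kappa\le k$, Rule B satisfies $\hat r/r_0\to1$ in probability, and*

$$r_0E\min\{1,(\hat\alpha_{\hat r}-\alpha)^2\}\to\alpha^2\{1+(2\rho)^{-1}\}. \tag{3.1}$$

*If $\kappa<k$ and $L=(k-\kappa)\log n$, then $I(T)/L\to1$ in probability. If in addition $F$ is regular, then $\{I(T)-L\}/(2L)^{1/2}\to N(0,1)$ in distribution.*

Thus Rule A gives equality in Theorem 2.1, and Rule B with $k=2\rho^*/(2\rho^*+1)$ gives equality in Theorem 2.2 for the model $\rho\le\rho^*$. Rule B with $k=1$ attains (2.3). Neither Rule A nor this last rule needs a prior range for $\rho$.

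For the proofs, write $X_{ni}=F^{-1}(U_{ni})$ with uniform order statistics $U_{ni}$. By Rényi's representation, the variables $Z_i=i\log(U_{n,i+1}/U_{ni})$ are independent standard exponentials. Put

$$\bar Z_r=r^{-1}\sum_{i\le r}Z_i,\qquad \xi_r=r^{-1/2}\sum_{i\le r}w_{ri}Z_i .$$

We have $\sum_iw_{ri}=0$ and $\sum_iw_{ri}^2\le r$. Also $\sup|w_p|=(2p+1)^{1/2}\max(1,1/p)$. For $p=p_r$ and $n_1\le r\le r_0(\log n)^2$ this supremum is $O\{(\log n)^{1/2}\}$, and it is $O(1)$ if also $r\ge n^{\kappa/2}$. It follows that $\log Ee^{\pm x\xi_r}\le x^2/2+o(1)$, uniformly in these $r$ and in $0\le x\le\log n$. Therefore

$$P(|\xi_r|\ge x)\le3e^{-x^2/2},\qquad 0\le x\le\log n. \tag{3.2}$$

The same bound holds for $r^{1/2}(\bar Z_r-1)$ whenever $r\ge n_1(\log n)^{-2}$.

LEMMA 3.1. *Assume (1.1), and let $\eta=\eta(n)\to0$ with $\eta\ge1/n_1$. There is an event $\Omega$ of probability $1-O(n^{-2})$ on which the following hold uniformly, with nonrandom error bounds.*

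(i) *For $n_1(\log n)^{-2}\le r\le\eta n$, we have $|\bar Z_r-1|\le r^{-1/2}\log n$ and*

$$\alpha/\hat\alpha_r=\bar Z_r-\{1+o(1)\}B\rho(1+\rho)^{-1}(r/n)^\rho. \tag{3.3}$$

(ii) *For $n_1\le r\le r_0(\log n)^2$, we have $|\xi_r|\le\log n$ and*

$$J_r=\xi_r-\mathrm{sgn}(B)\,\gamma_r\{2I(r)\}^{1/2}+O(1/\log n), \tag{3.4}$$

*where $\gamma_r=O(1)$. For $r\ge r_0/\log n$ in this range, $\gamma_r=1+o(1)$, and $\gamma_r=1+O(\ell/\log n)$ if $F$ is regular.*

PROOF. Let $\Omega$ be the event that the stated bounds on $\bar Z_r$ and $\xi_r$ hold, and that $|nU_{ni}-i|\le i^{1/2}(\log n)^2$ for all $i$. Its probability is $1-O(n^{-2})$, by (3.2) and Chernoff's binomial bounds.

Inversion of (1.1), as in (3.9) of Hall and Welsh (1985), gives

$$\alpha\log F^{-1}(u)=\log(u/C)+R(u),\qquad R(u)=-Bu^\rho+o(u^\rho).$$

The remainder is $O(u^{\rho+c})$ if $F$ is regular. Thus $\alpha Y_i=Z_i+i\{R(U_{n,i+1})-R(U_{ni})\}$. On $\Omega$, for $r$ as in (i) and $i\le r+1$,

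$$R(U_{ni})=-B(r/n)^\rho\{(i/r)^\rho+e_{ri}\},\qquad |e_{ri}|\le e_n\to0 .$$

If $F$ is regular and $r\le r_0(\log n)^2$, we may take $e_n=1/\log n$.

Let $w$ be monotone on $[0,1]$ with $|w|\le\omega$, and let $w_i$ be its average over $((i-1)/r,i/r)$. The sequence $(i/r)w_i$ is bounded by $\omega$ and has total variation at most $3\omega$. Summation by parts gives

$$\Big|\sum_{i\le r}(i/r)w_i(e_{r,i+1}-e_{ri})\Big|\le5\omega e_n .$$

Moreover

$$\frac ir\Big\{\Big(\frac{i+1}r\Big)^\rho-\Big(\frac ir\Big)^\rho\Big\}=\{1+O(1/i)\}\,\rho\int_{(i-1)/r}^{i/r}s^\rho ds,$$

and the step function with values $w_i$ is within $2\omega/r$ of $w$ in $L^1$. Hence

$$\frac\alpha r\sum_{i\le r}w_iY_i=\frac1r\sum_{i\le r}w_iZ_i-B\Big(\frac rn\Big)^\rho\Big\{\rho\int_0^1w(s)s^\rho ds+O(\omega e_n+\omega/r)\Big\}. \tag{3.5}$$

Taking $w=1$ proves (i).

For (ii), take $w=w_{p_r}$ and note that

$$\rho\int_0^1w_p(s)s^\rho ds=\frac{\rho^2(2p+1)^{1/2}}{(1+\rho)(1+p+\rho)} .$$

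This function of $p$ is bounded and smooth, and equals $\sigma$ at $p=\rho$. For $r\ge n^{\kappa/2}$, define $\sigma\gamma_r$ to be the expression in braces in (3.5). The claims about $\gamma_r$ follow, since $\omega=O(1)$, and $p_r=\rho+O(\ell/\log n)$ when $r\ge r_0/\log n$. For $r<n^{\kappa/2}$ we have $I(r)=O(n^{-\rho})$, so the whole drift is $O(1/\log n)$ and we put $\gamma_r=0$.

Finally, by (i), $\hat\alpha_r/\alpha-1$ is smaller than every negative power of $\log n$ in the range of (ii), while $|\xi_r|+I(r)^{1/2}\le(\log n)^K$. Replacing $\alpha$ by $\hat\alpha_r$ therefore gives (3.4). ∎

PROOF OF THEOREMS 3.1 AND 3.2. Let $L_0$ be the value of $L_r$ at $r=r_0$. For Rule B, $L_0=(k-\kappa)\log n+\ell^2+O(1)$. For both rules $L_r\le2\nu$, and $L_r/L_0\to1$ uniformly in $r_0/\log n\le r\le r_0(\log n)^2$.

We first locate $T$. At the last grid point not exceeding $r_0(\log n)^2$, the drift in (3.4) is of order $(\log n)^{2\rho+1}$. So

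$$T\le r_0(\log n)^2\quad\text{on }\Omega. \tag{3.6}$$

If $r\le r_0/\nu$ then $I(r)\le1/\nu$, and $|J_r-\xi_r|\le K\nu^{-1/2}$ on $\Omega$. By (3.2), for such $r$,

$$P(T=r,\ \Omega)\le3\exp\big[-\tfrac12\{(2L_r)^{1/2}-K\nu^{-1/2}\}^2\big]\le Ke^{-L_r}. \tag{3.7}$$

The sum of these bounds over the grid is $O(1/\ell)$ for Rule A and $O\{(\log n)^2e^{-\ell^2}\}$ for Rule B.

Fix $0<\delta<1$. There are $O(\nu^2)$ grid points with $r>r_0/\nu$ and $I(r)\le(1-\delta)L_0$. By (3.4), stopping at one of them on $\Omega$ requires $|\xi_r|\ge cL_0^{1/2}$. There is also a grid point with $1+\delta/2\le I(r)/L_0\le1+\delta$. Continuing past it on $\Omega$ again requires $|\xi_r|\ge cL_0^{1/2}$. Thus, by (3.2),

$$P\{T>r_0/\nu,\ |I(T)/L_0-1|>\delta,\ \Omega\}=O(\nu^2e^{-cL_0})\to0. \tag{3.8}$$

Hence $I(T)/L_0\to1$ in probability.

When $|I(T)/L_0-1|\le\frac12$, we have $p_T=\rho+O(\ell/\log n)$ and $L_T\sim L_0$. Since $\log L_0=O(\ell)$, on this event

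$$\hat r/r_0=\{1+o(1)\}\{I(T)/L_0\}^{1/(2\rho+1)}. \tag{3.9}$$

This proves all the assertions of convergence in probability.

Next we prove (3.1). Since $4/p_T\le8(\log n)^{1/2}$ and $L_T\le2\log n$, we have $T(\log n)^{-2}\le\hat r\le T$. By (3.3) and (3.6),

$$(\hat\alpha_{\hat r}-\alpha)^2\le(\log n)^K/T\quad\text{on }\Omega .$$

For Rule B, $e^{-L_r}\le Ke^{-\ell^2}r/r_0$, because $\kappa\le k$. So by (3.7), the event $\Omega\cap\{T\le r_0/\nu\}$ contributes at most $(\log n)^Ke^{-\ell^2}/r_0=o(1/r_0)$ to the risk. The event in (3.8), with $\delta=\frac12$, also contributes $o(1/r_0)$, because $L_0\ge\ell^2$. The complement of $\Omega$ contributes $O(n^{-2})$.

On the remaining event, (3.9) gives $r_0/3\le\hat r\le2r_0$. Then by (3.3),

$$r_0(\hat\alpha_{\hat r}-\alpha)^2\le K\Big[1+r_0^{-1}\max_{j\le2r_0}\Big\{\sum_{i\le j}(Z_i-1)\Big\}^2\Big].$$

The right side is bounded in $L^2$, by Doob's inequality. Uniform integrability and (1.2) now give (3.1).

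It remains to prove the normal limits. Let $F$ be regular, and let $L$ equal $\ell$ for Rule A and $(k-\kappa)\log n$ for Rule B, where now $\kappa<k$. Put $t=L+z(2L)^{1/2}$, and let $r$ be the last grid point with $I(r)\le t$. Then

$$\gamma_r\{2I(r)\}^{1/2}=(2L)^{1/2}+z+o(1),\qquad (2L_r)^{1/2}=(2L)^{1/2}+o(1).$$

The weights $w_{ri}$ are bounded and $r^{-1}\sum_iw_{ri}^2\to1$, so $\xi_r\to N(0,1)$ in distribution. By (3.4),

$$P\{I(T)\le t\}\ge P\{\mathrm{sgn}(B)\xi_r\le z+o(1)\}-o(1)\to\Phi(z).$$

For the reverse inequality, define $m$ by $m-m^{3/4}=r(t)$. Under any pure power law, $J_r=\xi_r/\bar Z_r$, so the bound (3.7) holds at every grid point $r\le m$. There are $O(\nu\ell)$ grid points in $[m/\log n,m]$. Summing over them, we find for both rules that

$$P^*_{\theta'}(m/\log n\le T\le m)=O(e^{-L})$$

uniformly in $\theta'$, where $G^*$ is uniform. Apply (2.4) and (2.7) with $y=L-\log\ell$. They give

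$$P_F\{m/\log n\le T\le r(t)\}\le\Phi(z)+o(1).$$

Since $T/m\to1$ in probability, the proof is complete. ∎

**4. Hill's estimate at the stopping time.** The rules above return to an earlier order statistic before estimating $\alpha$. In Hill's proposal the estimate is computed where the search ends. Our last theorem gives the least possible cost of doing so, among rules which remain in the tail. Put

$$b_n=\alpha(2\rho r_0)^{-1/2}\{(8+4/\rho)\log\log n\}^{\rho/(2\rho+1)} .$$

THEOREM 4.1. *Let $T$ be any stopping rule. For almost all $(\alpha,C,\beta)$ there is a set $\mathscr N$ of logarithmic density zero with the following property. If $F$ is regular with these parameters, and $T/n\to0$ in probability under $F$, then for each $0<\delta<1$,*

$$P_F\{|\hat\alpha_T-\alpha|\ge(1-\delta)b_n\}\to1\qquad(n\to\infty,\ n\notin\mathscr N).$$

*For Rule A, $|\hat\alpha_T-\alpha|/b_n\to1$ in probability under every $F$ satisfying (1.1).*

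PROOF. Choose $\eta\to0$, with $\eta\ge1/n_1$, such that $P(T\le\eta n)\to1$. The Hájek–Rényi inequality gives $\sup_{r\ge r_0}|\bar Z_r-1|=O_p(r_0^{-1/2})=o_p(b_n)$. Also $b_n=\alpha|B|\rho(1+\rho)^{-1}\{r(\ell)/n\}^\rho$. Therefore (3.3) shows that on the event $I(T)>(1-\delta)\ell$,

$$|\hat\alpha_T-\alpha|=\{1+o_p(1)\}\,b_n\{I(T)/\ell\}^{\rho/(2\rho+1)}. \tag{4.1}$$

With Theorem 3.1, this proves the assertion about Rule A.

For a general rule, apply Theorem 2.1 to $(T,\hat\alpha_T)$ and let $z\to-\infty$. Since $b_n\le\ell r_0^{-1/2}$,

$$P_F\{I(T)\le(1-\delta)\ell,\ |\hat\alpha_T-\alpha|\le b_n\}\to0\qquad(n\to\infty,\ n\notin\mathscr N).$$

The first assertion follows from this and (4.1), because $(1-\delta)^{\rho/(2\rho+1)}>1-\delta$. ∎

## REFERENCES

BAHADUR, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

BELZILE, L. R. and DAVISON, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

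BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Statist.* **12** 3204–3231.

BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9** 2751–2792.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.

DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75** 149–172.

FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

GRAMA, I. and SPOKOINY, V. (2008). Statistics of extremes by oracle estimation. *Ann. Statist.* **36** 1619–1648.

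GUILLOU, A. and HALL, P. (2001). A diagnostic for selecting the threshold in extreme value analysis. *J. Roy. Statist. Soc.* B **63** 293–305.

HALL, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc.* B **44** 37–42.

HALL, P. and WELSH, A. H. (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13** 331–341.

HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

STRASSEN, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory* 689–723.
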